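# Uncomputing the ancillas of divide-and-conquer state preparation without knowing the data

Claude

*Autonomous unpublished manuscript*

## Abstract

Divide-and-conquer state preparation loads an $N$-dimensional vector in polylogarithmic depth, but leaves the data register entangled with ancillary qubits. Known ways of removing this entanglement consult the classical data a second time. Here we ask how many copies of the entangled state are needed to obtain one clean amplitude-encoded state when the data are not available. For nonnegative vectors and any fixed fidelity strictly between 0 and 1, we show that the answer is $\frac12\log_2\log_2N-\frac12\log_2\log_2\log_2N+O(1)$. The protocol consumes a constant number of copies, returns the others almost undisturbed, and runs in depth $O(N^\eta)$ for any fixed $\eta>0$. Protocols that measure the copies and then prepare a state need $\Theta(\log N)$ of them, which is exponentially more.

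## 1 Introduction

Many quantum algorithms expect a unit vector $x$ of dimension $N=2^n$ to be supplied as the state $|x\rangle=\sum_kx_k|k\rangle$. Araujo, Park, Petruccione and da Silva [1] reduced the depth of this step to $O(n^2)$ by preparing instead
$$|D_x\rangle=\sum_kx_k|k\rangle|\psi_k\rangle .\tag{1}$$
The ancillary states $|\psi_k\rangle$ spoil interference between different values of $k$, and their uncomputation was left as an open problem.

When $x$ is known classically, the problem is well understood. Clean preparation is possible in the optimal depth $\Theta(n)$ [2,3]. The ancillas of swap-based loaders can be reset by flag-controlled inverse rotations [4,5], measured in bases computed from $x$ [6], or measured and compensated by a reweighting computed from $x$ [7]. All these methods use the data again. They do not help a receiver who is given only the states (1), for example from another device or from a quantum memory.

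We call the receiver's task *blind uncomputation*. Let $m^*(N,\varepsilon)$ be the least $m$ for which a single channel $\mathcal E$ satisfies
$$\langle x|\,\mathcal E\big(|D_x\rangle\langle D_x|^{\otimes m}\big)\,|x\rangle\ge1-\varepsilon$$
for all nonnegative unit vectors $x$. We prove that, for every fixed $\varepsilon\in(0,1)$ and all $n\ge2$,
$$m^*(N,\varepsilon)=\tfrac12\log_2n-\tfrac12\log_2\log_2n+O_\varepsilon(1).\tag{2}$$
The best worst-case fidelity therefore rises from nearly 0 to nearly 1 within a bounded number of copies.

The closest data-independent procedure we know is that of Zhang, Yung and Yuan [8]. It uses a different encoding and postselection, and its parallel version takes order $N$ copies of each elementary state. Superposing arbitrary unknown states is impossible [9], even with many copies [10], although known overlaps with a reference state allow a probabilistic protocol [9]. Separations between coherent and measure-and-prepare protocols for other tasks are proved in [11]. We know of no earlier bounds on $m^*$.

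Our construction borrows four ideas. They are economical cloning in a basis of Dicke states [12], the exponential accuracy of non-unitary cloners [13], normalization by polar decomposition as in the pretty good measurement [14], and the comparison of weight with entropy used for multiplicative cascades [15].

Section 2 reviews the state (1). Section 3 gives the protocol, its depth, the matching lower bound and the comparison with measurement. Section 4 discusses the results, and Section 5 proves three lemmas about copies of a single qubit.

## 2 The divide-and-conquer state

The nodes of the angle tree are the binary strings $v$ of length less than $n$. Each carries an angle $\theta_v\in[0,\pi/2]$ and a qubit
$$|\theta_v\rangle=f_{v,0}|0\rangle+f_{v,1}|1\rangle,\qquad f_{v,0}=\cos\theta_v,\quad f_{v,1}=\sin\theta_v .$$
Put $x_\emptyset=1$ and $x_{vc}=x_vf_{v,c}$ for $c\in\{0,1\}$. The values at the leaves $k\in\{0,1\}^n$ are the entries of $x$. The path to $k$ consists of the nodes $v_i=k_1\cdots k_{i-1}$ for $i\in[n]=\{1,\dots,n\}$. When $k$ is fixed, we abbreviate the subscript $v_i$ to $i$.

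The circuit of [1] prepares $\bigotimes_v|\theta_v\rangle$ and then applies controlled swaps that do not depend on $x$. The receiver can undo the swaps. Holding $m$ copies of $|D_x\rangle$ is thus equivalent to holding
$$\Psi=\bigotimes_vg_v,\qquad g_v=|\theta_v\rangle^{\otimes m}\in\mathrm{Sym}_m ,$$
where $\mathrm{Sym}_m$ is the symmetric subspace of $m$ qubits. We also write $g_v^-=|\theta_v\rangle^{\otimes(m-1)}$.

Some restriction on signs is unavoidable. For the orthogonal vectors $(1,1,1,1)/2$ and $(1,1,-1,-1)/2$, the real-vector angles of [1] give the same qubits up to a global sign. No number of copies then gives fidelity above $1/2$ for both. We return to general vectors in Section 4.

## 3 Blind uncomputation

We aim to map $\Psi$ to $\Phi=|x\rangle\otimes\Psi$. Let $R_c:\mathrm{Sym}_m\to\mathrm{Sym}_{m-1}$ apply $\langle c|$ to one qubit, so that
$$R_cg_v=f_{v,c}\,g_v^-,\qquad R_0^\dagger R_0+R_1^\dagger R_1=1 .$$
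Walk down the tree, at each node moving one qubit to the output and letting it select the child. This gives leaf $k$ the correct amplitude $x_k$. However, the $n$ registers on its path are each one qubit short, which reveals $k$. To remove the entanglement we refill these registers.

### 3.1 Refilling one register

We use two cloners. The first is an isometry guided by a measurement. Measure $L\ge3$ additional copies of every node qubit in the computational basis. Let $J_v$ be the number of ones at $v$, and put $\hat\theta_v=\arcsin\sqrt{J_v/L}$. We call the collection $(J_v)$ the *record*. In Sections 3.1–3.5, expectations are over the record, with $x$ fixed.

Take Dicke states relative to the basis $|\hat\theta_v\rangle,|\hat\theta_v+\pi/2\rangle$. The isometry $X_v:\mathrm{Sym}_{m-1}\to\mathrm{Sym}_m$ sends the Dicke state with $j$ qubits in $|\hat\theta_v+\pi/2\rangle$ to the Dicke state with the same $j$. Define
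$$e_v=\|g_v-X_vg_v^-\|^2,\qquad \mu_v=\mathbf 1[0<J_v<L],$$
$$\lambda_v=\min_cf_{v,c}^2,\qquad\kappa_v=\min\{\lambda_v,1/L\},\qquad q_{v,c}=\min\{1,\ f_{v,c}+\sqrt{e_v}+m^{-1/2}\}.$$
A node with $\mu_v=1$ is called *mixed*.

**Lemma 1.** *The following hold at every node.*

*(a) $\langle g|Xg^-\rangle=1-e/2\ge0$ and $\mathbb Ee\le7\kappa/m$.*

*(b) $L\kappa/2\le\mathbb E\mu\le L\kappa$.*

*(c) $\|R_c^\dagger X^\dagger g-f_cg\|\le\sqrt e+\sqrt{(1-f_c^2)/m}$ and $\|R_c^\dagger X^\dagger g\|\le q_c$.*

*(d) Let $0<s\le1$, and draw $c$ with probability $f_c^2$, independently of the record. If $L$ and $m$ exceed constants depending only on $s$, then*
$$\mathbb Eq_c^2\le1-\lambda/5,\qquad\mathbb E\big[q_c^s\exp(\mu/(8L))\big]\le1 .$$

Refilling with $X_v$ at every level defines an isometry. Its output has overlap $\sum_kx_k^2\prod_i(1-e_i/2)$ with $\Phi$, so its mean squared error is at most $7n/(Lm)$. This already gives $m^*=O(\sqrt{n/\varepsilon})$.

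The second cloner is much more accurate, but it is only a linear map.

**Lemma 2.** *There is an absolute constant $K\ge1$ with the following property. For each $m\ge1$ there is a linear map $C:\mathrm{Sym}_{m-1}\to\mathrm{Sym}_m$ with $\|C\|\le K^m$ such that, for every $\theta\in[0,\pi/2]$, the vector $\zeta=Cg^--g$ satisfies*
$$\|\zeta\|^2\le\gamma,\qquad|\langle g|\zeta\rangle|\le\gamma,\qquad\text{where }\gamma=K4^{-m}/m .$$

The second inequality is much stronger than Cauchy–Schwarz would give. We need it because errors parallel to $g$ accumulate linearly along a path.

### 3.2 The algorithm

Write $C=X_v+(C-X_v)$ and call $C-X_v$ a correction. A correction may have large norm, so we allow one only for every $B$ mixed nodes on the path. This frequency suffices because $X_v$ makes errors only at nodes that can be mixed. It is affordable because mixed nodes signal that the amplitude is spreading over many branches.

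Let $M_v$ be the number of mixed strict ancestors of $v$, and let $\beta_v=\lfloor M_v/B\rfloor$. A set $S\subseteq[n]$ is *admissible* for $k$ if $|S\cap[i]|\le\beta_{v_i}$ for all $i$. Define
$$A_k=\sum_{S\text{ admissible}}\ \bigotimes_{i\in S}(C-X_i)R_{k_i}\otimes\bigotimes_{i\notin S}X_iR_{k_i},\qquad T=\sum_k|k\rangle\otimes A_k,\tag{3}$$
where $A_k$ is the identity off the path. The operator $T$ maps $\mathcal H=\bigotimes_v\mathrm{Sym}_m$ to $\mathbb C^N\otimes\mathcal H$. It is determined by the record alone.

> **Algorithm 1: Blind uncomputation**
>
> **Input:** $m+L$ copies of $|D_x\rangle$.
>
> 1. Undo the controlled swaps on every copy.
> 2. Measure $L$ copies to obtain the record.
> 3. Form $T$ and take a polar decomposition $T=V|T|$, with $V$ an isometry.
> 4. Apply $V$ to the remaining $m$ copies and output the register $\mathbb C^N$.

The parameters are chosen as follows. Fix $t\ge7$, to be taken large in terms of $\varepsilon$. Let $m$ be the least positive integer with
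$$n\gamma\le\frac1{11t^2}.\tag{4}$$
Then $m=\frac12\log_2n-\frac12\log_2\log_2n+O_t(1)$.

Put $\Lambda=(n+1)\sqrt m\,(K^m+1)$. Since $n\le m4^m$, there is an absolute constant $K'\ge1$ with $n\Lambda\le\exp(K'm)$. Set $s=1/(1792K't^2)$, take a constant $L$ large enough for Lemma 1(d), and put
$$B=\lfloor Lm/(112t^2)\rfloor .$$
Assume that $n$ is large enough for Lemma 1(d) to apply and for $B\ge1$. Then $B\ge Lm/(224t^2)$, and hence
$$\exp\big(B/(8Ls)\big)\ge n\Lambda .\tag{5}$$

We shall show that $T\Psi\approx\Phi$, and that $T^\dagger\Phi'\approx\Psi$ for some $\Phi'\approx\Phi$. Together these facts force $V\Psi\approx\Phi$.

### 3.3 Action on the input

Fix a leaf $k$. Put $y_i=Cg_i^-$ and $h_i=(C-X_i)g_i^-$. Substituting $X_ig_i^-=y_i-h_i$ in (3), and omitting the registers off the path, gives
$$A_k\Psi=x_k\sum_{U\subseteq[n]}a_U\bigotimes_{i\in U}h_i\otimes\bigotimes_{i\notin U}y_i,\qquad a_U=\sum_{\substack{S\subseteq U\\ S\text{ admissible}}}(-1)^{|U\setminus S|}.$$
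Here $a_\emptyset=1$ and $|a_U|\le2^{|U|}$.

Suppose that $U$ is nonempty, $i=\max U$ and $|U|\le\beta_i$. Since $\beta$ is nondecreasing along the path, adding or removing $i$ preserves admissibility among subsets of $U$. The terms of $a_U$ then cancel in pairs. Consequently, every contributing set of size $r\ge1$ lies in
$$Q_r=\{i:\beta_i<r\}.$$
This is an initial segment of the path containing at most $rB$ mixed nodes.

Since $y_i=g_i+\zeta_i$ and $h_i=\zeta_i+(g_i-X_ig_i^-)$, Lemmas 1(a) and 2 give
$$\|y_i\|^2\le1+3\gamma,\quad\|h_i\|^2\le2\gamma+2e_i,\quad|\langle g_i|h_i\rangle|\le\gamma+\frac{e_i}2,\quad|\langle y_i|h_i\rangle|\le3\gamma+e_i .\tag{6}$$

Write $A_k\Psi=x_k\sum_rW_r$, where $W_r$ collects the sets of size $r$. Expand $\|W_r\|^2$ over pairs $U,U'\subseteq Q_r$ and take absolute values. Insert the factor $t^{|U|+|U'|-2r}=1$, and then drop the restriction on the sizes. For $r\ge1$ this gives
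$$\|W_r\|^2\le\Big(\frac4{t^2}\Big)^r\prod_{i\in Q_r}\Big(\|y_i\|^2+2t|\langle y_i|h_i\rangle|+t^2\|h_i\|^2\Big)\prod_{i\notin Q_r}\|y_i\|^2 .$$
By (6), each factor in the first product is at most $(1+11t^2\gamma)(1+4t^2e_i)$. By (4), therefore,
$$\|W_r\|^2\le3\Big(\frac4{t^2}\Big)^r\prod_{i\in Q_r}(1+4t^2e_i).$$

Lemma 1(a,b) and the choice of $B$ give
$$\mathbb E\big[(1+4t^2e_i)\exp(-\mu_i/B)\big]\le1+\frac{28t^2\kappa_i}m-\frac{L\kappa_i}{4B}\le1 .$$
Outcomes at different nodes are independent, and whether $i\in Q_r$ depends only on earlier outcomes. The product of the bracketed variables over $Q_r$ thus has expectation at most 1. Since $\sum_{i\in Q_r}\mu_i\le rB$, we get
$$\mathbb E\|W_r\|^2\le3(12/t^2)^r .$$

The triangle inequality in mean square now gives $\mathbb E\|\sum_{r\ge1}W_r\|^2=O(t^{-2})$. For the remaining term $W_0=\bigotimes_iy_i$, Lemma 2 gives
$$\Big\|W_0-\bigotimes_ig_i\Big\|^2\le(1+3\gamma)^n-1+2\big((1+\gamma)^n-1\big)=O(t^{-2}).$$
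Summing over $k$ with weights $x_k^2$, we conclude that
$$\mathbb E\|T\Psi-\Phi\|^2=O(t^{-2}),\tag{7}$$
with an absolute implied constant.

### 3.4 Action of the adjoint

Put $w_\emptyset=1$ and $w_{vc}=w_vq_{v,c}$. Call a leaf *good* if every node $v$ on its path satisfies
$$w_v^s\exp\big(M_v/(8L)\big)\le t^2 .\tag{8}$$
Draw $k$ with probability $x_k^2$, independently of the record. By Lemma 1(d), the left side of (8) is a nonnegative supermartingale along the path, starting at 1. The maximal inequality shows that $k$ is good except with probability $t^{-2}$. Thus
$$\Phi'=\sum_{k\text{ good}}x_k|k\rangle\otimes\Psi\qquad\text{satisfies}\qquad\mathbb E\|\Phi-\Phi'\|^2\le t^{-2}.\tag{9}$$
The vector $\Phi'$ is used only in the analysis.

Let $P_v=|g_v\rangle\langle g_v|$ act on register $v$. Define
$$\Pi_v=(1-P_v)\prod_uP_u,$$
where $u$ ranges over all nodes other than $v$ and its ancestors. These projectors are mutually orthogonal and annihilate $\Psi$. The vector $A_k^\dagger\Psi$ agrees with $\Psi$ off the path to $k$. It is therefore annihilated by $\Pi_v$ for $v$ off the path, and its component orthogonal to $\Psi$ is $\sum_i\Pi_{v_i}A_k^\dagger\Psi$. It follows that the component of $T^\dagger\Phi'$ orthogonal to $\Psi$ has squared norm $\sum_vZ_v^2$, where
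$$Z_v=\Big\|\sum_{k\text{ good, below }v}x_k\Pi_vA_k^\dagger\Psi\Big\|.$$

Let $v=v_i$, and first consider the levels $j>i$. After projection by $P_j$, the factor at level $j$ has norm $f_{j,k_j}(1-e_j/2)$ if $j\notin S$. By (6), it has norm at most $f_{j,k_j}(\gamma+e_j/2)$ if $j\in S$. Summing over all choices at these levels gives at most
$$(1+\gamma)^n\prod_{j>i}f_{j,k_j}\le2\prod_{j>i}f_{j,k_j}.$$
Moreover $\sum_{k\text{ below }vc}x_k\prod_{j>i}f_{j,k_j}=x_vf_{v,c}$. It remains to bound the first $i$ levels, for which there are two cases.

**Nodes with $\beta_v=0$.** No correction occurs in the first $i$ levels. Lemma 1(c) gives
$$Z_v\le2x_vw_v\sum_cf_{v,c}\Big(\sqrt{e_v}+\sqrt{(1-f_{v,c}^2)/m}\Big)\le2x_vw_v\Big(\sqrt{2e_v}+2\sqrt{\lambda_v/m}\Big).$$
Since $w_v$ is independent of $e_v$, the square of the right side has expectation at most $144\,x_v^2\,\mathbb Ew_v^2\,\lambda_v/m$. By Lemma 1(d),
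$$\sum_cx_{vc}^2\,\mathbb Ew_{vc}^2\le(1-\lambda_v/5)\,x_v^2\,\mathbb Ew_v^2 .$$
Telescoping over the tree gives $\sum_v\lambda_vx_v^2\,\mathbb Ew_v^2\le5$. These nodes therefore contribute at most $720/m$ to $\mathbb E\sum_vZ_v^2$.

**Nodes with $\beta_v\ge1$.** There are at most $(n+1)^{\beta_v}$ choices of $S\cap[i]$. Each correction replaces a bound $q\ge m^{-1/2}$ by the bound $K^m+1$. Hence
$$Z_v\le2\sqrt2\,x_vw_v\Lambda^{\beta_v}.$$
If no good leaf lies below $v$, then $Z_v=0$. Otherwise (8) and (5) give $w_v\le t^{2/s}(n\Lambda)^{-\beta_v}$, so $Z_v^2\le8t^{4/s}x_v^2/n^2$. Since $\sum_vx_v^2=n$, these nodes contribute at most $8t^{4/s}/n$.

Both contributions are below $t^{-2}$ for large $n$. The component along $\Psi$ satisfies
$$|\langle\Psi|T^\dagger\Phi'\rangle-1|=|\langle T\Psi|\Phi'\rangle-1|\le\|T\Psi-\Phi\|+\|\Phi-\Phi'\| .$$
With (7) and (9), this proves
$$\mathbb E\|T^\dagger\Phi'-\Psi\|^2=O(t^{-2}).\tag{10}$$

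Finally we pass from $T$ to $V$. Put $\phi_1=T\Psi-\Phi'$ and $\phi_2=T^\dagger\Phi'-\Psi$. Then $(|T|^2-1)\Psi=|T|V^\dagger\phi_1+\phi_2$. Multiplying by $(1+|T|)^{-1}$ gives
$$\|T\Psi-V\Psi\|=\|(|T|-1)\Psi\|\le\|\phi_1\|+\|\phi_2\| .\tag{11}$$
Equations (7) and (9)–(11) yield $\mathbb E\|V\Psi-\Phi\|^2=O(t^{-2})$, uniformly in $x$. The infidelity of two unit vectors is at most their squared distance. Choosing $t$ to be a large multiple of $\varepsilon^{-1/2}$ proves Theorem 1.

**Theorem 1.** *Fix $\varepsilon\in(0,1)$. For all sufficiently large $n$ there are*
$$L=O_\varepsilon(1),\qquad m=\tfrac12\log_2n-\tfrac12\log_2\log_2n+O_\varepsilon(1)$$
*such that Algorithm 1 produces $|x\rangle\otimes\Psi$ with fidelity at least $1-\varepsilon$ for every nonnegative unit vector $x$.*

Reapplying the controlled swaps turns $\Psi$ back into $|D_x\rangle^{\otimes m}$. Only the $L$ measured copies are consumed.

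### 3.5 Circuit depth

We count arbitrary one- and two-qubit gates, with unrestricted connectivity. Write $T=\sum_ST_S$, where $T_S$ collects the terms of (3) with a given $S$. Only sets with $|S|\le n/B$ occur.

A walk down the tree gives a block encoding of $T_S/(K^m+1)^{|S|}$. At level $i$, a tree of controlled swaps fetches the register and the outcome $J$ at address $k_1\cdots k_{i-1}$. We move one qubit to the output, apply a unitary dilation of $X_i$ or of $(C-X_i)/(K^m+1)$, and return the register. The dilations act on $O(m)=O(\log n)$ qubits, so they need $\mathrm{poly}(n)$ gates. A counter of mixed nodes sets a flag if $S$ is not admissible, and the counter is then uncomputed from $k$ and the record. The walk has depth $\mathrm{poly}(n)$, even when $S$ is held in a quantum register.

Now take the linear combination over $S$ with weights $(K^m+1)^{|S|}$. The weights depend only on $|S|$, so their superposition takes $\mathrm{poly}(n)$ gates to prepare. We obtain a block encoding of $T/\alpha$ with
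$$\alpha\le\Lambda^{n/B}\le\exp(224K't^2n/L).$$
Increasing the constant $L$ makes $\alpha\le N^{\eta/2}$. The reflections about the input and output spaces also have depth $\mathrm{poly}(n)$, because membership in $\mathrm{Sym}_m$ can be tested at all nodes in parallel.

We use singular vector transformation [16]. With $O(\alpha\log t)$ uses of the block encoding, its inverse and these reflections, it implements $V$ to error $1/t$ on the span of the right singular vectors of $T$ with singular value at least $1/2$. The squared norm of $\Psi$ outside that span is at most $4\|(|T|-1)\Psi\|^2$. By (11), this has expectation $O(t^{-2})$. Theorem 2 follows.

**Theorem 2.** *For every fixed $\eta>0$, the transformation in Theorem 1 can be performed in depth $O(N^\eta)$ on $N\,\mathrm{polylog}\,N$ qubits, with $L=O_{\varepsilon,\eta}(1)$.*

### 3.6 Lower bound

The accuracy in Lemma 2 is optimal up to a constant, however large the norm of the cloner.

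**Lemma 3.** *For each $m\ge0$ there is a finitely supported distribution $\nu$ on $(0,\pi/2)$ such that every linear map $Y$ satisfies*
$$\mathbb E_{\theta\sim\nu}\big\|Y|\theta\rangle^{\otimes m}-|\theta\rangle^{\otimes(m+1)}\big\|^2\ge\delta:=\frac{4^{-m}}{128(m+1)} .$$

First consider a tree of height $h$ whose angles are drawn independently from $\nu$. At each node, let $\mathcal V\subseteq L^2(\nu)$ be the span of the coordinates of $|\theta\rangle^{\otimes m}$. Project the vector-valued function $|x\rangle\otimes\Psi$, coordinate by coordinate, onto $\bigotimes_v\mathcal V$.

Its $k$th component is a product over nodes. A node off the path contributes $g$, which the projection fixes. A node on the path contributes $f_cg$. By Lemma 3, the squared norms of the projections of $f_0g$ and $f_1g$ sum to at most $1-\delta$. Summing over $k$, the projection has squared norm at most $(1-\delta)^h$. For any fixed contraction $Y$, the coordinates of $Y\Psi$ lie in $\bigotimes_v\mathcal V$. Therefore
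$$\big|\mathbb E\langle Y\Psi\,|\,x\otimes\Psi\rangle\big|\le(1-\delta)^{h/2}.\tag{12}$$

A general protocol need not return its input. We can still apply (12), because one subtree supplies the missing copy of the input for another. Fix $0\le\ell<n$. Set the angles in the first $\ell$ levels to $\pi/4$ and draw the others independently from $\nu$. Then
$$|x\rangle=2^{-\ell/2}\sum_{u\in\{0,1\}^\ell}|u\rangle|x^u\rangle ,$$
where $x^u$ is the vector defined by the subtree at $u$.

Write a Stinespring isometry of the channel as $\sum_u|u\rangle\otimes V_u$, and put $G_u=(\langle x^u|\otimes1)V_u\Psi$. The fidelity equals $2^{-\ell}\|\sum_uG_u\|^2$, and $\sum_u\|G_u\|^2\le1$.

For $u\ne u'$, condition on all angles outside the subtree at $u$. Let $\Psi_u$ be the part of the input inside that subtree. Since $x^{u'}$ is now fixed, we have $V_u\Psi=Y_1\Psi_u$ and $G_{u'}=Y_2\Psi_u$ for fixed contractions $Y_1,Y_2$. Thus
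$$\langle G_u|G_{u'}\rangle=\big\langle(1\otimes Y_2^\dagger)Y_1\Psi_u\,\big|\,x^u\otimes\Psi_u\big\rangle .$$
Applying (12) to each cross term gives Theorem 3.

**Theorem 3.** *For every channel acting on $m$ copies of $|D_x\rangle$ and every integer $0\le\ell<n$, there is a positive unit vector $x$ for which the output has fidelity with $|x\rangle$ at most*
$$2^{-\ell}+2^\ell\exp\Big(-\frac{n-\ell}{256(m+1)4^m}\Big).$$

Choose a constant $\ell$ with $2^{-\ell}\le(1-\varepsilon)/2$. Fidelity $1-\varepsilon$ then requires $(m+1)4^m=\Omega_\varepsilon(n)$. Together with Theorem 1, this proves (2) for large $n$. The finitely many other values of $n$ are covered by the bound in Section 3.1.

### 3.7 Comparison with measurement

A measure-and-prepare protocol makes an arbitrary joint measurement and prepares a state $\psi_o$ from the outcome $o$.

One such protocol estimates every angle from $L$ copies and prepares the resulting vector $\hat x$. Section 5.1 shows that $\mathbb E\tan^2(\theta_v-\hat\theta_v)\le1/L$, so $\mathbb E\cos(\theta_v-\hat\theta_v)\ge1-1/(2L)$. Induction on the height gives $\mathbb E\langle\hat x|x\rangle\ge(1-1/(2L))^n$. The fidelity is therefore at least $1-n/L$.

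For the converse, draw the angles independently and uniformly from $\pi/4\pm\Delta$, where $\sin^2\Delta=1/(4m)$. We may take $\psi_o$ pure with nonnegative entries. Let $\bar x_o$ be the posterior mean of $x$. The average fidelity is at most
$$\mathbb E\langle\psi_o|x\rangle\le\big(\mathbb E\|\bar x_o\|^2\big)^{1/2}.$$

Put $\rho=\mathbb E|\Psi\rangle\langle\Psi|$ and $\rho_k=\mathbb E\,x_k|\Psi\rangle\langle\Psi|$. For any POVM $(E_o)$, data processing for the sandwiched Rényi divergence of order 2 [17] gives
$$\mathbb E\,\bar x_{o,k}^2=\sum_o\frac{(\operatorname{Tr}E_o\rho_k)^2}{\operatorname{Tr}E_o\rho}\le\operatorname{Tr}\big(\rho^{-1/2}\rho_k\rho^{-1/2}\rho_k\big).$$
The right side factors over nodes, and nodes off the path contribute 1.

At one node, the two possible inputs have overlap $w=(1-1/(2m))^m\ge1/2$. Their average density matrix has eigenvalues $(1\pm w)/2$. In its eigenbasis, half their difference is off-diagonal with entry $\sqrt{1-w^2}/2$. The factors for the two children consequently sum to
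$$\cos^2\Delta+\sqrt{1-w^2}\,\sin^2\Delta\le1-\frac1{32m}.$$
The average fidelity is thus at most $\exp(-n/(64m))$. This proves Theorem 4.

**Theorem 4.** *For fixed $\varepsilon\in(0,1)$, the number of copies needed for blind uncomputation by measure-and-prepare protocols is $\Theta(\log N)$.*

## 4 Discussion

The entanglement left by the divide-and-conquer loader can be removed by a party that never sees the data. Equation (2) gives the number of copies up to an additive constant. Its leading coefficient comes from a one-qubit problem. The best linear map that adds one copy of a nonnegative qubit has squared error of order $4^{-m}/m$, and uncomputation becomes possible when $n$ times this error is small. That this map is not a physical operation costs only a constant number of extra copies.

General vectors can be handled if the sender splits them into nonnegative parts, as in [8]. The positive and negative parts of $\operatorname{Re}x$ and $\operatorname{Im}x$ form a nonnegative unit vector of dimension $4N$. On its clean encoding, a Fourier measurement of the two extra qubits heralds $|x\rangle$ with probability $1/4$. Repeating $O(\log(1/\varepsilon))$ times with a sufficiently small error per attempt recovers any complex $x$ from $O_\varepsilon(\log\log N)$ copies of this encoding.

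The results are asymptotic. The additive constant in our proof is roughly exponential in $1/\varepsilon$, so the simple isometric protocol of Section 3.1 is the relevant one at practical sizes. Two questions remain. What is the optimal dependence on $\varepsilon$? Can $O(\log\log N)$ copies be processed in polylogarithmic depth?

## 5 Methods

Auxiliary symbols introduced in this section are local to it.

### 5.1 Proof of Lemma 1

**(a)** Put $\Delta=\theta-\hat\theta$. Expanding in Dicke states gives $\langle g|Xg^-\rangle=\sum_j\sqrt{P(j)Q(j)}\ge0$. Here $P$ and $Q$ are the binomial distributions with $m$ and $m-1$ trials and parameter $\sin^2\Delta$. Since $Q(j)/P(j)=(m-j)/(m\cos^2\Delta)$,
$$e=\sum_j\big(\sqrt{P(j)}-\sqrt{Q(j)}\big)^2\le\sum_j\frac{(P(j)-Q(j))^2}{P(j)}=\frac{\tan^2\Delta}m .$$

If $\lambda=0$, then $\Delta=0$. Otherwise assume by symmetry that $\lambda=\sin^2\theta$, and put $p=J/L$. Jensen's inequality gives
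$$\cos\Delta=\sqrt{\lambda p}+\sqrt{(1-\lambda)(1-p)}\ge\Big(\frac{p^2}\lambda+\frac{(1-p)^2}{1-\lambda}\Big)^{-1/2}.$$
Hence $\tan^2\Delta\le(p-\lambda)^2/(\lambda(1-\lambda))$, whose expectation is $1/L$.

It remains to treat $\lambda<1/L$. The outcome $J=0$ contributes at most $2\lambda$ to $\mathbb E\tan^2\Delta$, and $J=L$ contributes at most $\lambda^{L-1}\le\lambda$. For the other outcomes, $0<\hat\theta-\theta<\hat\theta$, so
$$\tan^2\Delta\le\frac J{L-J}\le\frac{2J}{L-J+1}.$$
The identity $\binom Lj\frac j{L-j+1}=\binom L{j-1}$ gives $\mathbb E[J/(L-J+1)]\le\lambda/(1-\lambda)\le2\lambda$. The total is at most $7\lambda$.

**(b)** We have $\mathbb E\mu=1-\lambda^L-(1-\lambda)^L\le\min\{1,L\lambda\}$. This function of $\lambda$ is concave and increasing on $[0,1/2]$. It vanishes at 0 and exceeds $1/2$ at $1/L$, which gives the lower bound.

**(c)** The vector $R_c^\dagger g^-$ is the symmetrization of $|c\rangle\otimes g^-$. Decomposing $|c\rangle$ along $|\theta\rangle$ and its orthogonal complement gives $\|R_c^\dagger g^--f_cg\|^2=(1-f_c^2)/m$. Also $\|X^\dagger g-g^-\|=\|X^\dagger(g-Xg^-)\|\le\sqrt e$. Both claims follow, since $R_c$ and $X$ are contractions.

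**(d)** By Markov's inequality, $e\le7/m$ with probability at least $1/2$. Independently, $f_c^2=\lambda$ with probability at least $\lambda$. Thus
$$q_c\le\sqrt\lambda+4/\sqrt m$$
with probability at least $\lambda/2$. For $m\ge10^4$ this bound is at most $3/4$, so $\mathbb Eq_c^2\le1-7\lambda/32\le1-\lambda/5$.

If $\lambda\le L^{-1/2}$, the same event gives $q_c^s\le1/2$ for large $L$ and $m$, so $\mathbb Eq_c^s\le1-\lambda/4$. Otherwise, for large $L$,
$$\mathbb Eq_c^s\le1-\frac{1-(3/4)^s}{2\sqrt L}\le1-\frac1{4L}.$$
In both cases $\mathbb Eq_c^s\le1-\kappa/4$. By (b), the factor $\exp(\mu/(8L))$ adds at most $\mathbb E\mu/(4L)\le\kappa/4$ to the expectation. ∎

### 5.2 Homogeneous polynomials

Rotate the basis by $\pi/4$. Then $|\theta\rangle$ becomes $z=(a,b)=(\cos\varphi,\sin\varphi)$ with $|\varphi|\le\pi/4$. We call this set *the arc*, and the set of unit vectors of $\mathbb C^2$ *the sphere*.

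A *form* of degree $d$ is a homogeneous polynomial $F(z)=\sum_jF_ja^{d-j}b^j$, possibly vector-valued. It can be written as $\hat Fz^{\otimes d}$ for a unique linear map $\hat F$ on $\mathrm{Sym}_d$. Let $\|F\|_*$ be the Hilbert–Schmidt norm of $\hat F$, also known as the Bombieri norm:
$$\|F\|_*^2=\sum_j\|F_j\|^2\Big/\binom dj .$$
This norm is unitarily invariant and submultiplicative. Its square is $d+1$ times the mean of $\|F(z)\|^2$ over the sphere. If a linear form $\ell$ with $\|\ell\|_*\ge1$ divides $F$, then
$$\|F/\ell\|_*\le\sqrt d\,\|F\|_*\le(d+1)\sup_{\rm sphere}\|F\| .\tag{13}$$
For the first inequality, change basis so that $\ell$ is a multiple of $a$, and use $\binom dj\le d\binom{d-1}j$ for $j<d$.

Let $\omega$ be uniform on $[0,\pi]$, and put
$$y=\cos\omega,\quad\sigma=1-y^2,\quad r=\sqrt{1+y^2},\quad u=(-iy,1),\quad\ell(z)=a+iyb .$$
Then $\ell(u)=0$ and $\|u\|=\|\ell\|_*=r$. Also $u\cdot u=\sigma$, where the dot product is bilinear. On the arc, $1/\sqrt2\le|\ell|\le1$, and Laplace's integral gives
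$$\mathbb E_\omega\frac1{\ell(z)}=\frac1{\sqrt{a^2+b^2}}=1 .\tag{14}$$

We also need the forms
$$\tau_d(z)=\tfrac12\Big[\big(\sqrt2b+\sqrt{b^2-a^2}\big)^d+\big(\sqrt2b-\sqrt{b^2-a^2}\big)^d\Big].$$
On the arc, $\tau_d$ is the Chebyshev polynomial of degree $d$ evaluated at $\sqrt2\sin\varphi$, so $|\tau_d|\le1$ there. On the sphere, $|\tau_d|\le(1+\sqrt2)^d$. At $u$,
$$\tfrac12(\sqrt2+r)^d\le\tau_d(u)\le(\sqrt2+r)^d .$$
Hence $p_d=\tau_d/\tau_d(u)$ satisfies
$$p_d(u)=1,\qquad|p_d|\le2(\sqrt2+r)^{-d}\ \text{ on the arc},\qquad|p_d|\le2\ \text{ on the sphere}.\tag{15}$$

### 5.3 Proof of Lemma 2

Define the scalar form
$$\xi(z)=\frac{\sigma^mp_{m+1}(z)-b\,(u\cdot z)^m}{\ell(z)} .$$
The numerator vanishes at $u$, so $\xi$ is a form of degree $m$. Since $\sigma b-u\cdot z=iy\,\ell(z)$,
$$\xi=\sigma^m\,\frac{p_{m+1}-b^{m+1}}\ell+iyb\sum_{j=0}^{m-1}(\sigma b)^j(u\cdot z)^{m-1-j}.$$
Equations (13) and (15), together with $\sigma\le1\le r$, give
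$$\|\xi\|_*\le3(m+2)\sigma^m+r^m(1+m\sigma)=O\big(r^m(1+m\sigma)\big).$$

Let $\tilde\xi\in\mathrm{Sym}_m$ be the vector with $\tilde\xi\cdot z^{\otimes m}=\xi(z)$. Its norm is $\|\xi\|_*$. Put
$$H(z)=p_{m-1}(z)\big(b\,u^{\otimes m}+\ell(z)\,\tilde\xi\big).$$
This is a form of degree $m$ with values in $\mathrm{Sym}_m$, and $H(u)=u^{\otimes m}$. Thus $\ell$ divides $z^{\otimes m}-H(z)$, and we can define $C$ by
$$Cz^{\otimes(m-1)}=\mathbb E_\omega\frac{z^{\otimes m}-H(z)}{\ell(z)} .$$
Equations (13) and (15) give $\|C\|=O(m^22^{m/2})$. By (14), the error on the arc is $\zeta=-\mathbb E_\omega[H(z)/\ell(z)]$.

The arithmetic–geometric mean inequality gives
$$\frac r{\sqrt2+r}\le\tfrac12(1-\sigma/2)^{1/4}\le\tfrac12\exp(-\sigma/8).$$
Using (15) and $\sigma=\sin^2\omega$, we obtain
$$\|\zeta\|=O(2^{-m})\ \mathbb E_\omega\big[(1+m\sin^2\omega)\exp(-m\sin^2\omega/8)\big]=O\big(2^{-m}/\sqrt m\big).$$

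Finally, $g=z^{\otimes m}$ is real on the arc. The definition of $\xi$ therefore gives
$$\langle g|H(z)\rangle=p_{m-1}(z)\big(b(u\cdot z)^m+\ell(z)\xi(z)\big)=\sigma^mp_{m-1}(z)\,p_{m+1}(z).$$
By (15), its modulus is at most $4(1+\sqrt2)^{-2m}$. Since $(1+\sqrt2)^2>4$, it follows that $|\langle g|\zeta\rangle|=O(4^{-m}/m)$. ∎

### 5.4 Proof of Lemma 3

Let $\nu$ be uniform on the $m+2$ zeros $z_j=(a_j,b_j)$ of $\tau=\tau_{m+2}$. They are simple and lie in the interior of the arc. Let $1/c_j$ be the derivative of $\tau$ with respect to $\varphi$ at $z_j$. The Chebyshev polynomial of degree $d$ has derivative of modulus at least $d$ at its zeros, and $\sqrt2\cos\varphi\ge1$ on the arc. Thus $|c_j|\le1/(m+2)$.

For every form $F$ of degree $m+1$, Lagrange interpolation reads
$$F(z)=\sum_jc_jF(z_j)\frac{\tau(z)}{a_jb-b_ja}.$$
Evaluating at $u$ gives
$$\frac{F(u)}{\tau(u)}=\sum_j\frac{c_jF(z_j)}{\ell(z_j)} .\tag{16}$$
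Taking $F=\ell F_0$ shows that $\sum_jc_jF_0(z_j)=0$ for every form $F_0$ of degree $m$.

Next take $F=\big((b+ia)/\sqrt2\big)^{m+1}$, which is the component of $z^{\otimes(m+1)}$ along a fixed unit vector. Average (16) over $\omega$ and use (14). Since $F(u)=\big((1+y)/\sqrt2\big)^{m+1}\ge0$ and $0<\tau(u)\le(2\sqrt2)^{m+2}$,
$$\sum_jc_jF(z_j)\ge\frac{\mathbb E_\omega(1+\cos\omega)^{m+1}}{2^{(m+1)/2}(2\sqrt2)^{m+2}}\ge\frac{2^{-m-7/2}}{\sqrt{m+1}} .$$
The last step uses $\mathbb E_\omega(1+\cos\omega)^d=2^{-d}\binom{2d}d\ge2^d/(2\sqrt d)$.

The corresponding component of $Yz^{\otimes m}$ is a form $F_0$ of degree $m$. Therefore
$$\mathbb E_\nu|F-F_0|\ge\Big|\sum_jc_j\big(F(z_j)-F_0(z_j)\big)\Big|\ge\frac{2^{-m-7/2}}{\sqrt{m+1}} .$$
Squaring and applying Jensen's inequality proves the lemma. ∎

## References

1. I. F. Araujo, D. K. Park, F. Petruccione and A. J. da Silva. A divide-and-conquer algorithm for quantum state preparation. *Sci. Rep.* **11**, 6329 (2021). arXiv:2008.01511.
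2. X. Sun, G. Tian, S. Yang, P. Yuan and S. Zhang. Asymptotically optimal circuit depth for quantum state preparation and general unitary synthesis. *IEEE Trans. Comput.-Aided Des. Integr. Circuits Syst.* **42**, 3301 (2023).
3. X.-M. Zhang, T. Li and X. Yuan. Quantum state preparation with optimal circuit depth: implementations and applications. *Phys. Rev. Lett.* **129**, 230504 (2022).
4. B. D. Clader et al. Quantum resources required to block-encode a matrix of classical data. *IEEE Trans. Quantum Eng.* **3** (2022).
5. K. Gui, A. M. Dalzell, A. Achille, M. Suchara and F. T. Chong. Spacetime-efficient low-depth quantum state preparation with applications. *Quantum* **8**, 1257 (2024).
6. R. Nmaju, F. Speirits and S. Croke. Low-depth measurement-based deterministic quantum state preparation. arXiv:2510.08267.
7. A. Butterworth, J. Renders and J. Wang. Q-MERGE: parallelising quantum state preparation for large-scale classical data. arXiv:2610.04247.
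8. X.-M. Zhang, M.-H. Yung and X. Yuan. Low-depth quantum state preparation. *Phys. Rev. Research* **3**, 043200 (2021).
9. M. Oszmaniec, A. Grudka, M. Horodecki and A. Wójcik. Creating a superposition of unknown quantum states. *Phys. Rev. Lett.* **116**, 110403 (2016).
10. Z. Gavorová. Topologically driven no-superposing theorem with a tight error bound. arXiv:2111.02391.
11. Z. Li, E. Theil, A. W. Harrow and I. Chuang. An exponential sample-complexity advantage for coherent quantum inference. arXiv:2605.21457.
12. G. M. D'Ariano and C. Macchiavello. Optimal phase-covariant cloning for qubits and qutrits. *Phys. Rev. A* **67**, 042306 (2003).
13. G. Chiribella, Y. Yang and A. C.-C. Yao. Quantum replication at the Heisenberg limit. *Nat. Commun.* **4**, 2915 (2013).
14. P. Hausladen and W. K. Wootters. A "pretty good" measurement for distinguishing quantum states. *J. Mod. Opt.* **41**, 2385 (1994).
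15. J.-P. Kahane and J. Peyrière. Sur certaines martingales de Benoit Mandelbrot. *Adv. Math.* **22**, 131 (1976).
16. A. Gilyén, Y. Su, G. H. Low and N. Wiebe. Quantum singular value transformation and beyond: exponential improvements for quantum matrix arithmetics. *Proc. 51st STOC*, 193 (2019).
17. M. Müller-Lennert, F. Dupuis, O. Szehr, S. Fehr and M. Tomamichel. On quantum Rényi entropies: a new generalization and some properties. *J. Math. Phys.* **54**, 122203 (2013).
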